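# Pseudomonotone vector complementarity problems whose solvability is not decided at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract** A hemicontinuous pseudomonotone scalar complementarity problem in a reflexive space is solvable exactly when it has no exceptional family of elements. We prove that, in general, no definition of exceptional family can have this property for $C$-pseudomonotone vector problems. Let $\mathbb K$ be a closed convex cone in a Banach space, and assume that it contains a normal cone without a bounded base. For a suitable ordering cone $C$, every nonempty weakly compact subset of $\mathbb K$ is the solution set of a Lipschitz $C$-pseudomonotone problem which an arbitrarily small change on a bounded set turns into an unsolvable $C$-pseudomonotone problem. For cones with a bounded base and a nonempty interior in infinite dimensional Hilbert spaces, we obtain the same phenomenon with continuous mappings, the Lorentz ordering cone and a single solution. This construction also gives a weakly disconnected solution set on a weakly compact convex set.

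**Keywords** Vector complementarity problems · Exceptional families of elements · Pseudomonotone mappings · Normal cones · Solution sets

**Mathematics Subject Classification** 90C33 · 49J40 · 46B40

## 1 Introduction

In this paper, $X$ and $\mathcal Z$ are nonzero real Banach spaces. The space $L(X,\mathcal Z)$ of continuous linear mappings carries the operator norm, and $\langle \ell,x\rangle$ stands for $\ell(x)$. The space $\mathcal Z$ is ordered by a pointed closed convex cone $C$ with $\operatorname{int}C\ne\emptyset$.

Let $\Omega\subset X$ be convex and let $T:\Omega\to L(X,\mathcal Z)$. A solution of the vector variational inequality $\mathrm{VVI}(T,\Omega)$ is a point $x\in\Omega$ such that

$$\langle T(x),u-x\rangle\notin-\operatorname{int}C\quad\text{for all }u\in\Omega .$$

If $\Omega=\mathbb K$ is a closed convex cone, we follow [7] and speak of the vector complementarity problem $\mathrm{VCP}(T,\mathbb K)$. Problems of this kind go back to Chen and Yang [5]. The mapping $T$ is *$C$-pseudomonotone* if, for all $x,u\in\Omega$,

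$$\langle T(x),u-x\rangle\notin-\operatorname{int}C\quad\Longrightarrow\quad\langle T(u),u-x\rangle\notin-\operatorname{int}C .$$

Exceptional families of elements were introduced by Smith [13] and by Isac, Bulavski and Kalashnikov [10], and were studied in Banach spaces by Bianchi, Hadjisavvas and Schaible [3]. They are unbounded families of points whose absence guarantees a solution. For hemicontinuous pseudomonotone scalar problems in reflexive spaces the alternative is exclusive: there is a solution or an exceptional family, but never both. For this fact and for related coercivity conditions, see [2,8,9,11].

Chiang [7] defined $C$-exceptional families for vector problems, and applied them to $C$-pseudomonotone mappings whose values are completely continuous operators. This alternative is not exclusive. For instance, let $\mathbb K=\mathbb R_+$, $C=\mathbb R^2_+$ and $T\equiv(1,-1)$. Every point is a solution, and yet $x_r=r$ is a $C$-exceptional family, with $\widehat y_r=(-1,1)$ in the notation of [7]. One is led to ask whether another definition would make the alternative exclusive.

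We formulate the question without reference to a particular definition. Say that *solvability is decided at infinity* in a class of mappings on $\mathbb K$ if any two members which agree outside a bounded set give problems that are both solvable or both unsolvable. The existence of an exceptional family, in any of the senses above, is unaffected by changing $T$ on a bounded set. An exclusive alternative of this type can therefore hold only in a class where solvability is decided at infinity.

For hemicontinuous $C$-pseudomonotone mappings with completely continuous values in reflexive spaces, a classical argument shows that solvability is decided at infinity (Proposition 2.1). Our main results show that this fails without complete continuity, for a suitable infinite dimensional $\mathcal Z$, on the usual cones of analysis.

- Theorem 3.1 concerns cones which contain a normal cone without a bounded base. These include the positive cones of $\ell^p$, $L^p(0,1)$ and $W^{1,p}(0,1)$ for $1<p<\infty$, as well as these spaces themselves. Every nonempty weakly compact subset of such a cone is the solution set of a Lipschitz $C$-pseudomonotone problem which agrees, outside a bounded set, with an unsolvable one.
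- Theorem 4.1 concerns cones with a bounded base and a nonempty interior in infinite dimensional Hilbert spaces, such as the Lorentz cone. There, a continuous $C$-pseudomonotone problem can have a unique solution which is destroyed by a change inside an arbitrarily small ball.

Consequently, on a pointed closed convex cone with a nonempty interior in a Hilbert space, solvability of continuous $C$-pseudomonotone problems is decided at infinity for every $(\mathcal Z,C)$ if and only if the Hilbert space is finite dimensional (Corollary 4.4). Our mappings are single-valued, so the negative conclusions also apply to the multivalued problems of [7].

Section 2 introduces descent cones and treats the completely continuous case. Cones without bounded bases are studied in Sect. 3, and cones with bounded bases in Sect. 4.

## 2 Descent cones

For $T:\Omega\to L(X,\mathcal Z)$ and $x\in\Omega$, define the *descent cone*

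$$P_T(x)=\{d\in X:\langle T(x),d\rangle\in-\operatorname{int}C\}.$$

This set may be empty. It is open, convex and stable under multiplication by positive numbers, and it does not contain $0$. A point $x$ solves $\mathrm{VVI}(T,\Omega)$ if and only if $P_T(x)\cap(\Omega-x)=\emptyset$. By contraposition, $T$ is $C$-pseudomonotone if and only if

$$u-x\in P_T(u)\quad\Longrightarrow\quad u-x\in P_T(x)\qquad\text{for all }x,u\in\Omega. \tag{2.1}$$

We call $T$ *hemicontinuous* if, for every $d\in X$, the mapping $x\mapsto\langle T(x),d\rangle$ is continuous on each line segment in $\Omega$.

The next proposition is included for comparison. Its proof is a routine combination of Browder's partition of unity argument [4] with the radial retraction used in Leray–Schauder alternatives.

**Proposition 2.1** *Let $\mathbb K$ be a closed convex cone in a reflexive space $X$. Let $T:\mathbb K\to L(X,\mathcal Z)$ be hemicontinuous and $C$-pseudomonotone, with every $T(x)$ completely continuous. Then $\mathrm{VCP}(T,\mathbb K)$ is solvable if and only if*

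$$\{u\in\mathbb K:u-x_0\in P_T(u)\}\ \text{ is bounded for some }x_0\in\mathbb K. \tag{2.2}$$

*In particular, solvability is decided at infinity in this class of mappings.*

*Proof* If $x_0$ is a solution, the set in (2.2) is empty by (2.1).

Conversely, assume (2.2) and suppose that there is no solution. Choose $r$ so large that the set in (2.2) lies in the open ball of radius $r$ about $x_0$. Put $D=\{x\in\mathbb K:\|x-x_0\|\le r\}$, and let

$$Q(u)=\{x\in D:u-x\in P_T(u)\}\quad\text{for }u\in\mathbb K.$$

Each $Q(u)$ is relatively weakly open in $D$, because $T(u)$ is a compact operator. Given $x\in D$, take $d\in P_T(x)\cap(\mathbb K-x)$. By hemicontinuity, $x\in Q(x+\eta d)$ for small $\eta>0$. As $D$ is weakly compact, it is covered by finitely many sets $Q(u_1),\dots,Q(u_n)$.

Let $E=\operatorname{span}\{x_0,u_1,\dots,u_n\}$. Take a continuous partition of unity $\{\psi_i\}$ on $D\cap E$ subordinate to this cover, and put $\Phi(x)=\sum_i\psi_i(x)u_i$. By (2.1) and convexity, $\Phi(x)-x\in P_T(x)$.

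The composition of $\Phi$ with the radial retraction onto the closed ball of radius $r$ about $x_0$ maps $D\cap E$ into itself. By Brouwer's theorem it has a fixed point $x$. Since $\Phi(x)\ne x$, we must have $\|x-x_0\|=r$, and $\Phi(x)-x$ is a positive multiple of $x-x_0$. Thus $x-x_0\in P_T(x)$, contrary to the choice of $r$. □

**Remark 2.2** Call $T$ *$C$-monotone* if $\langle T(u)-T(x),u-x\rangle\in C$ for all $x,u$. For hemicontinuous $C$-monotone mappings in reflexive spaces, solvability is decided at infinity without any compactness assumption. Indeed, by separation, $x$ solves $\mathrm{VCP}(T,\mathbb K)$ if and only if it solves the scalar problem for $\varphi\circ T$ with some nonzero $\varphi\in\mathcal Z^*$ that is nonnegative on $C$. Proposition 2.1 applies to each of these monotone scalar problems.

## 3 Cones without bounded bases

A closed convex cone $N\subset X$ is *normal* if there is $\gamma>0$ with $\|a\|\le\gamma\|a+b\|$ for all $a,b\in N$. A normal cone is pointed. The cone $N$ has a *bounded base* if some $g\in X^*$ satisfies $g(a)\ge\|a\|$ on $N$. By separation, this fails exactly when $0$ lies in the closed convex hull of the unit vectors of $N$.

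For example, nonnegative unit vectors with disjoint supports in $\ell^p$, $L^p(0,1)$ or $W^{1,p}(0,1)$ generate a closed cone isomorphic to $\ell^p_+$. For $1<p<\infty$, this cone is normal and has no bounded base.

Our first main result does not require reflexivity.

**Theorem 3.1** *Let $\mathbb K\subset X$ be a closed convex cone which contains a normal closed convex cone without a bounded base. Then $\mathcal Z=X\times\mathbb R$ has an ordering cone $C$ with the following property. For every nonempty weakly compact set $S\subset\mathbb K$, there are $1$-Lipschitz $C$-pseudomonotone mappings $T_\varepsilon:X\to L(X,\mathcal Z)$, $\varepsilon\ge0$, such that*

(i) *the solution set of $\mathrm{VCP}(T_0,\mathbb K)$ is $S$;*

(ii) *for every $\varepsilon>0$, the problem $\mathrm{VCP}(T_\varepsilon,\mathbb K)$ has no solution;*

(iii) *$\|T_\varepsilon(x)-T_0(x)\|\le\varepsilon$ for all $x$, and the set $W_\varepsilon=\{x:T_\varepsilon(x)\ne T_0(x)\}$ is bounded;*

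(iv) *if $S$ is norm compact, then every norm neighborhood of $S$ contains $W_\varepsilon$ for all small $\varepsilon$.*

The proof uses cones with nonempty interiors which shrink to $\{0\}$, a configuration that is impossible for closed cones in finite dimensions. We obtain them from the following lemma.

**Lemma 3.2** *Under the assumption of Theorem 3.1, there are a normal closed convex cone $\Lambda\subset X$ and functionals $g,h\in X^*$ with $\|h\|=1$ such that*

(i) *$g(d)>0$ for all $d\in\Lambda\setminus\{0\}$;*

(ii) *for every $s>0$, there is $k\in\mathbb K\cap\operatorname{int}\Lambda$ with $g(k)<s\,h(k)$.*

*Proof* Let $N\subset\mathbb K$ be a normal closed convex cone without a bounded base, with normality constant $\gamma_0$. The origin lies in the closed convex hull of countably many unit vectors of $N$. Replacing $N$ by the closed convex cone they generate, we may assume that $N$ is separable.

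For $a\in N\setminus\{0\}$ we have $-a\notin N$. Hence some functional of norm one is nonnegative on $N$ and positive at $a$. By the Lindelöf property, countably many such functionals $\varphi_n$ suffice for all $a$. Normalizing $\sum_n2^{-n}\varphi_n$, we get a functional $g$ of norm one which is positive on $N\setminus\{0\}$.

The set $B=\{k\in N:g(k)=1\}$ is unbounded, since $N$ has no bounded base. By the uniform boundedness principle, there is $h\in X^*$ with $\|h\|=1$ and $\sup_Bh=\infty$. Define

$$\Lambda=\{d\in X:\operatorname{dist}(d,N)\le g(d)\}.$$

This is a closed convex cone, and $B\subset\operatorname{int}\Lambda$, which proves (ii). If $d\in\Lambda$ and $g(d)\le0$, then $d\in N$, and so $d=0$. This proves (i).

To prove normality, let $d,d'\in\Lambda$. Choose $a,a'\in N$ with $\|d-a\|\le2g(d)$ and $\|d'-a'\|\le2g(d')$. Since $g(d)+g(d')\le\|d+d'\|$, we have $\|a+a'\|\le3\|d+d'\|$. Therefore

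$$\|d\|\le\|a\|+2g(d)\le(3\gamma_0+2)\|d+d'\|.\qquad\square$$

Fix $\Lambda$, $g$ and $h$ as in Lemma 3.2, and let $\gamma$ be a normality constant of $\Lambda$. For $s>0$, put

$$\Lambda_s=\{d\in\Lambda:g(d)\le s\,h(d)\}.$$

These are closed convex cones. By Lemma 3.2 (i), $h$ is positive on $\Lambda_s\setminus\{0\}$, the cones increase with $s$, and

$$\bigcap_{s>0}\Lambda_s=\{0\}. \tag{3.1}$$

Give $\mathcal Z=X\times\mathbb R$ the maximum norm and the ordering cone $C=\Lambda\times\mathbb R_+$. For a function $\sigma:X\to[0,\infty)$, define $T^\sigma:X\to L(X,\mathcal Z)$ by

$$\langle T^\sigma(x),d\rangle=\bigl(-d,\ g(d)-\sigma(x)h(d)\bigr).$$

Only the last, scalar, component depends on $x$. We have

$$P_{T^\sigma}(x)=\{d\in\operatorname{int}\Lambda:g(d)<\sigma(x)h(d)\}. \tag{3.2}$$

Call $\sigma$ *admissible* if

$$\sigma(u)>s>0\ \text{ and }\ d\in\Lambda_s\quad\Longrightarrow\quad\sigma(u-d)\ge s .$$

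The maximum of two admissible functions is clearly admissible.

**Lemma 3.3** *If $\sigma$ is admissible, then $T^\sigma$ is $C$-pseudomonotone on $X$, and the solution set of $\mathrm{VCP}(T^\sigma,\mathbb K)$ is $\{x\in\mathbb K:\sigma(x)=0\}$.*

*Proof* Let $d=u-x\in P_{T^\sigma}(u)$. Then $g(d)>0$ and $h(d)>0$, and there is $s$ with $0<s<\sigma(u)$ and $g(d)<s\,h(d)$. Admissibility gives $\sigma(x)\ge s$, so $d\in P_{T^\sigma}(x)$. This proves (2.1).

If $\sigma(x)=0$, the cone (3.2) is empty, and $x$ is a solution. If $\sigma(x)>0$, it contains some $k\in\mathbb K$ by Lemma 3.2 (ii). Since $x+k\in\mathbb K$, the point $x$ is not a solution. □

*Proof of Theorem 3.1* Define

$$\sigma_0(x)=\inf\{s>0:\operatorname{dist}(x,S+\Lambda_s)\le s\}.$$

The defining inequality holds for large $s$, and when it holds for one $s$ it holds for all larger values. If it holds for $(x,s)$, then it holds for $(x',s+\|x-x'\|)$. Hence $\sigma_0$ is finite and $1$-Lipschitz.

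To prove admissibility, let $d\in\Lambda_s$ and suppose that $\sigma_0(u-d)<s$. As $\Lambda_s+d\subset\Lambda_s$, we get

$$\operatorname{dist}(u,S+\Lambda_s)\le\operatorname{dist}(u-d,S+\Lambda_s)\le s,$$

so that $\sigma_0(u)\le s$, as required.

Clearly $\sigma_0$ vanishes on $S$. Conversely, if $\sigma_0(x)=0$, there are $a_n\in S$ and $d_n\in\Lambda_{1/n}$ with $\|x-a_n-d_n\|\to0$. Along a subsequence, $a_n$ converges weakly to some $a\in S$, and $d_n$ converges weakly to $x-a$. Each $\Lambda_s$ is weakly closed, so $x=a$ by (3.1). By Lemma 3.3, the mapping $T_0=T^{\sigma_0}$ is $C$-pseudomonotone and satisfies (i).

For $\varepsilon>0$, put

$$\tau_\varepsilon(x)=\bigl(\varepsilon-\operatorname{dist}(x,S-\Lambda_\varepsilon)\bigr)^+,\qquad\sigma_\varepsilon=\max\{\sigma_0,\tau_\varepsilon\},\qquad T_\varepsilon=T^{\sigma_\varepsilon}.$$

If $\tau_\varepsilon(u)>s$ and $d\in\Lambda_s$, then $s<\varepsilon$ and $d\in\Lambda_\varepsilon$, whence $\tau_\varepsilon(u-d)\ge\tau_\varepsilon(u)$. Thus $\tau_\varepsilon$ and $\sigma_\varepsilon$ are admissible. They are also $1$-Lipschitz. Since $\tau_\varepsilon=\varepsilon$ on $S$, the function $\sigma_\varepsilon$ has no zeros, and Lemma 3.3 gives (ii).

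We have $0\le\sigma_\varepsilon-\sigma_0\le\varepsilon$, which is the first assertion of (iii). Let $x\in W_\varepsilon$. Then $\sigma_0(x)<\tau_\varepsilon(x)\le\varepsilon$. Hence there are $a,a'\in S$ and $d,d'\in\Lambda_\varepsilon$ with

$$\|x-a-d\|<\varepsilon,\qquad\|x-a'+d'\|<\varepsilon .$$

It follows that

$$\|(a'-a)-(d+d')\|<2\varepsilon, \tag{3.3}$$

and normality of $\Lambda$ yields

$$\operatorname{dist}(x,S)\le\varepsilon+\|d\|\le\varepsilon+\gamma\bigl(\|a'-a\|+2\varepsilon\bigr). \tag{3.4}$$

As $S$ is bounded, this proves (iii).

Finally, let $S$ be norm compact. Take $\varepsilon_n\to0$ and $x_n\in W_{\varepsilon_n}$, with corresponding points $a_n,a_n'\in S$. By (3.3), every cluster point of $a_n'-a_n$ lies in all the cones $\Lambda_s$, and is therefore $0$. Compactness gives $a_n'-a_n\to0$, and (3.4) gives $\operatorname{dist}(x_n,S)\to0$. This proves (iv). □

## 4 Cones with bounded bases

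The assumption of Theorem 3.1 fails if $\mathbb K$ has a bounded base. In this section we use descent cones whose axes vary from point to point.

**Theorem 4.1** *Let $X$ be an infinite dimensional Hilbert space, and let $\mathbb K\subset X$ be a closed convex cone with a bounded base and a nonempty interior. There are a Hilbert space $H$ and continuous $C$-pseudomonotone mappings $T_\varepsilon:\mathbb K\to L(X,\mathcal Z)$, $0\le\varepsilon\le1$, where*

$$\mathcal Z=H\times\mathbb R,\qquad C=\{(y,\eta):|y|\le\eta\},$$

*such that*

(i) *$0$ is the only solution of $\mathrm{VCP}(T_0,\mathbb K)$;*

(ii) *for every $\varepsilon>0$, the problem $\mathrm{VCP}(T_\varepsilon,\mathbb K)$ has no solution;*

(iii) *$T_\varepsilon(x)=T_0(x)$ whenever $\|x\|\ge\varepsilon$, and $T_\varepsilon\to T_0$ uniformly as $\varepsilon\to0$;*

(iv) *for some weakly compact convex set $\Omega\subset\mathbb K$ with a nonempty interior, the solution set of $\mathrm{VVI}(T_0,\Omega)$ is weakly disconnected.*

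We begin by choosing coordinates. Take a functional $t\in X^*$ with $t(x)\ge\|x\|$ on $\mathbb K$, and a point $e\in\operatorname{int}\mathbb K$ with $t(e)=1$. Let $H=\ker t$, and write $x=z+te\in X$ as $(z,t)$. Let $|\cdot|$ be a sufficiently large multiple of the norm on $H$, with inner product $(\cdot\mid\cdot)$. Then, for some $M\ge1$,

$$\{(z,t):|z|\le t\}\subset\mathbb K\subset\{(z,t):|z|\le Mt\}. \tag{4.1}$$

Identify a closed subspace of $H$ isometrically with $L^2(0,1)$, and let $\pi$ be the orthogonal projection onto it. Put

$$V=\{v\in L^2(0,1):v\ge0,\ |v|\le1\},\qquad(Av)(\xi)=\xi\,v(\xi),$$

and let $\mathbf 1$ be the constant function, so that $|\mathbf 1|=1$. Finally, write $\lambda(t)=t^{-1}+t^{-2}$ for $t>0$.

The first lemma fills the half-space $\{t>0\}$ with disjoint open rays, none of which issues from the origin. The factor $1-|v|$ in its proof is borrowed from Kakutani's fixed point free map [12], and the deletion of a point is in the spirit of Bessaga's theorem [1].

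**Lemma 4.2** *There is a continuous mapping $v:H\times(0,\infty)\to V$ such that, for all $z,z'\in H$ and $s,t>0$,*

(i) $v\bigl(z+(s-t)v(z,t),\,s\bigr)=v(z,t)$;

(ii) $|v(z,t)-v(z',t)|\le\lambda(t)|z-z'|$;

(iii) $z\ne t\,v(z,t)$.

*Proof* We show that there is exactly one $v\in V$ such that

$$\bigl(Av-(z-tv)-(1-|v|)\mathbf 1\ \big|\ w-v\bigr)\ge0\quad\text{for all }w\in V. \tag{4.2}$$

Fix $t>0$. For $c\in[0,1]$, let $R(z,c)$ be the unique minimizer over $V$ of the strongly convex function

$$w\longmapsto\tfrac12\bigl(tw+Aw\mid w\bigr)-\bigl(z+c\mathbf 1\mid w\bigr).$$

Adding the optimality conditions for two sets of data gives

$$|R(z,c)-R(z',c')|\le t^{-1}\bigl(|z-z'|+|c-c'|\bigr). \tag{4.3}$$

The minimizer of the same function over all nonnegative $w\in L^2(0,1)$ is

$$p(\xi)=\frac{\bigl((\pi z)(\xi)+c\bigr)^+}{t+\xi}.$$

If $|p|\le1$ or $|R(z,c)|<1$, then $R(z,c)=p$. Hence $|R(z,c)|=\min\{1,|p|\}$, which is nondecreasing in $c$.

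The function $c\mapsto c+|R(z,c)|$ is thus continuous and strictly increasing on $[0,1]$. It is at most $1$ at $c=0$ and at least $1$ at $c=1$, so it takes the value $1$ at a unique point $c(z)$. Now (4.2) says precisely that $v=R(z,1-|v|)$. Its unique solution is therefore $v(z,t)=R(z,c(z))$.

In (4.2), the data $(z,t)$ enter only through $z-tv$. Hence (i) follows from uniqueness.

To prove (ii), assume without loss of generality that $c(z)\ge c(z')$. By monotonicity in $c$ and (4.3),

$$\begin{aligned}c(z)-c(z')&=|R(z',c(z'))|-|R(z,c(z))|\\&\le|R(z',c(z))|-|R(z,c(z))|\le t^{-1}|z-z'| .\end{aligned}$$

Another application of (4.3) gives (ii). From (i), (ii) and $|v|\le1$ we obtain

$$|v(z,t)-v(z',t')|\le\lambda(t')\bigl(|z-z'|+|t-t'|\bigr),$$

so $v$ is continuous.

Finally, suppose that $z=tv$, where $v=v(z,t)$. If $|v|=1$, taking $w=0$ in (4.2) gives $(Av\mid v)\le0$, which is impossible. If $|v|<1$, we may take $w=v+\eta k$ with any nonnegative $k\in L^2(0,1)$ and small $\eta>0$. This gives $\xi\,v(\xi)\ge1-|v|>0$ almost everywhere, which is impossible because $1/\xi\notin L^2(0,1)$. This proves (iii). □

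Next, we thicken these rays to open cones. Put $m=M+1$. For $x=(z,t)\in\mathbb K\setminus\{0\}$, define

$$b(x)=z-t\,v(x),\qquad\beta(x)=|b(x)|.$$

By Lemma 4.2 (iii) and (4.1), we have $0<\beta(x)\le mt$. For $0<r\le1$, let

$$\theta_r(x)=\exp\bigl(-3\lambda(r)t\bigr)\,\bigl(\beta(x)-mr\bigr)^+ .$$

Observe that

$$\theta_r(x)>0\quad\Longrightarrow\quad t>r. \tag{4.4}$$

**Lemma 4.3** *Let $u=(z,t)$ and $x=(z-\Delta w,s)$ belong to $\mathbb K$, where $w\in H$ and $\Delta=t-s>0$. Put $\mu=|w-v(u)|$, and let $0<r\le1$.*

(i) *If $s\ge r$, then $|w-v(x)|\le(1+\lambda(r)\Delta)\mu$.*

(ii) *If $\mu<\theta_r(u)$, then $s>r$ and $|w-v(x)|<\theta_r(x)$.*

*Proof* Write $\lambda=\lambda(r)$, and assume first that $s\ge r$. By Lemma 4.2 (i), we have $v(u)=v(z-\Delta v(u),s)$. Lemma 4.2 (ii) then gives

$$|v(x)-v(u)|\le\lambda(s)\Delta\mu .$$

Since $\lambda(s)\le\lambda$, this proves (i). Moreover,

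$$b(x)-b(u)=\Delta\bigl(v(u)-w\bigr)+s\bigl(v(u)-v(x)\bigr),$$

and $1+s\lambda(s)=2+s^{-1}\le2\lambda$. Hence $\beta(x)\ge\beta(u)-2\lambda\Delta\mu$.

If $\mu<\theta_r(u)$, then $\beta(u)-mr>\exp(3\lambda t)\mu$. It follows that

$$\begin{aligned}\beta(x)-mr&>\bigl(\exp(3\lambda t)-2\lambda\Delta\bigr)\mu\\&\ge\exp(3\lambda s)\bigl(\exp(3\lambda\Delta)-2\lambda\Delta\bigr)\mu\\&\ge\exp(3\lambda s)(1+\lambda\Delta)\mu\\&\ge\exp(3\lambda s)\,|w-v(x)| .\end{aligned}$$

Thus $|w-v(x)|<\theta_r(x)$, and $s>r$ by (4.4).

It remains to exclude the case where $\mu<\theta_r(u)$ and $s<r$. In that case $t>r$ by (4.4). The segment $[x,u]\subset\mathbb K$ then contains a point whose last coordinate equals $r$. Applying the case already proved to this point gives $r>r$, a contradiction. □

*Proof of Theorem 4.1* Define

$$\theta(x)=\sup_{0<r\le1}\theta_r(x)\quad\text{for }x\in\mathbb K\setminus\{0\},$$

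and put $\theta(0)=0$ and $v(0)=0$. The function

$$(r,t,\beta)\longmapsto\exp(-3\lambda(r)t)(\beta-mr)^+,$$

extended by $0$ at $r=0$, is continuous on $[0,1]\times(0,\infty)\times[0,\infty)$. Its maximum over $r$ is therefore continuous in $(t,\beta)$. Also, $0<\theta(x)\le mt$ for $x\ne0$. Hence $\theta$ and $\theta v$ are continuous on all of $\mathbb K$.

For $(y,\tau)\in X$, define

$$\langle T_0(x),(y,\tau)\rangle=\theta(x)\bigl(y-\tau v(x),\ -\theta(x)\tau\bigr).$$

The mapping $T_0$ is continuous, $P_{T_0}(0)=\emptyset$, and

$$P_{T_0}(x)=\{\tau(w,1):\tau>0,\ |w-v(x)|<\theta(x)\}\quad\text{for }x\ne0. \tag{4.5}$$

If $u-x=\Delta(w,1)\in P_{T_0}(u)$, then $|w-v(u)|<\theta_r(u)$ for some $r$. By Lemma 4.3 (ii), $x\ne0$ and $u-x\in P_{T_0}(x)$. So $T_0$ is $C$-pseudomonotone.

The origin is a solution. For $x\ne0$, the vector $(v(x),1)$ lies in $P_{T_0}(x)\cap\mathbb K$ by (4.1) and (4.5), so $x$ is not a solution. This proves (i).

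Let $\Omega=\{(z,t)\in\mathbb K:t\le1\}$. This set is convex and weakly compact, and has a nonempty interior. A point with $0<t<1$ does not solve $\mathrm{VVI}(T_0,\Omega)$, since a short step in the direction $(v(x),1)$ stays in $\Omega$. A point with $t=1$ does solve it, since every descent direction increases $t$. The solution set is thus

$$\{0\}\cup\{(z,t)\in\mathbb K:t=1\}.$$

The functional $t$ separates these two parts, which proves (iv).

Now let $0<\varepsilon\le1$. For $x=(z,t)\in\mathbb K$, put

$$\chi(t)=\min\{1,(2t/\varepsilon-1)^+\},\qquad\rho(x)=\max\{\theta(x),\varepsilon-t\},$$

$$\alpha(x)=\max\bigl\{\chi(t)\theta(x),\ (1-\chi(t))\exp(-\lambda(\varepsilon/2)t)\bigr\}.$$

The functions $\rho$ and $\alpha$ are continuous and positive on $\mathbb K$. Define

$$\langle T_\varepsilon(x),(y,\tau)\rangle=\rho(x)\bigl(\chi(t)(y-\tau v(x)),\ -\alpha(x)\tau\bigr).$$

This mapping is continuous, because $\chi$ vanishes near $0$. It equals $T_0$ where $t\ge\varepsilon$, and in particular where $\|x\|\ge\varepsilon$. Where $t\le\varepsilon$, we have $\theta\le\rho\le m\varepsilon$ and $\alpha\le m$, so both mappings have norm $O(\varepsilon)$ there. This proves (iii).

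If $t\le\varepsilon/2$, then $P_{T_\varepsilon}(x)$ is the half-space $\{(y,\tau):\tau>0\}$. If $t>\varepsilon/2$, it is given by (4.5) with $\theta(x)$ replaced by $\max\{\theta(x),\vartheta(t)\}$, where

$$\vartheta(t)=\frac{1-\chi(t)}{\chi(t)}\exp\bigl(-\lambda(\varepsilon/2)t\bigr).$$

In both cases $P_{T_\varepsilon}(x)$ contains $(v(x),1)\in\mathbb K$, which proves (ii).

It remains to verify (2.1) for $T_\varepsilon$. Let $u-x\in P_{T_\varepsilon}(u)$. Then $u-x=\Delta(w,1)$ with $\Delta>0$, and we use the notation of Lemma 4.3. If $s\le\varepsilon/2$, there is nothing to prove. Otherwise, either $\mu<\theta(u)$ or $\mu<\vartheta(t)$.

In the first case, Lemma 4.3 (ii) gives $|w-v(x)|<\theta(x)$. In the second case, apply Lemma 4.3 (i) with $r=\varepsilon/2$. Since $\chi$ is nondecreasing, we get

$$|w-v(x)|<\exp\bigl(\lambda(\varepsilon/2)\Delta\bigr)\vartheta(t)\le\vartheta(s).$$

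In either case $u-x\in P_{T_\varepsilon}(x)$. □

**Corollary 4.4** *Let $\mathbb K$ be a pointed closed convex cone in a Hilbert space $X$, and assume that $\mathbb K$ has a nonempty interior or has no bounded base. The following statements are equivalent.*

(i) *For every ordered Banach space $(\mathcal Z,C)$, solvability is decided at infinity among the continuous $C$-pseudomonotone mappings from $\mathbb K$ into $L(X,\mathcal Z)$.*

(ii) *$X$ is finite dimensional.*

*Proof* Proposition 2.1 shows that (ii) implies (i). Let $X$ be infinite dimensional. If $\mathbb K$ has a bounded base, then it has a nonempty interior by assumption, and (i) fails by Theorem 4.1.

Otherwise, $0$ belongs to the closed convex hull of the unit vectors of $\mathbb K$. This hull is weakly compact, and $0$ is an extreme point of it because $\mathbb K$ is pointed. By Milman's theorem, $0$ is in the weak closure of those unit vectors. By the Eberlein–Šmulian theorem, $\mathbb K$ then contains a weakly null sequence of unit vectors.

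A subsequence is equivalent to an orthonormal sequence, so it generates a closed cone isomorphic to $\ell^2_+$. Hence (i) fails by Theorem 3.1. □

**Remark 4.5**

(i) If $X$ is separable, one may take $\mathcal Z=\ell^\infty$ with its componentwise order in both theorems, at the cost of constant factors in the estimates. Indeed, the spaces $\mathcal Z$ constructed above are then separable. Fix $e_0\in\operatorname{int}C$, and take a weak* dense sequence $\{\varphi_n\}$ in the weak* compact set of positive functionals with $\varphi(e_0)=1$. Then $\zeta\in-\operatorname{int}C$ if and only if $\sup_n\varphi_n(\zeta)<0$. Composing with $\zeta\mapsto(\varphi_n(\zeta))_n$ therefore leaves every descent cone unchanged.

(ii) In both theorems, $P_{T_\varepsilon}(x)$ meets $\mathbb K$ for all $x\in\mathbb K$ and $\varepsilon>0$. The perturbed problems are thus infeasible: no $T_\varepsilon(x)$ lies in the weak $C$-dual cone $\mathbb K^*(C,0)$ of [7]. Nevertheless they satisfy (2.2), with $x_0$ any solution for $T_0$. So complete continuity cannot be omitted from Proposition 2.1.

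We close by relating these results to earlier work. In reflexive spaces, our mappings meet all the assumptions of [7, Theorem 4.5] except complete continuity. They show that, without it, no condition on the behavior of $T$ at infinity can be both necessary and sufficient for solvability on the cones considered here. Theorem 4.1 (iv) contrasts with the finite dimensional connectedness theorems of Cheng [6] and of Zhong, Wang and Fan [14], which assume that the scalarizations of $T$ are pseudomonotone.

Two questions remain open. We have not treated cones with a bounded base and an empty interior, and we have not determined all the infinite dimensional ordering cones for which solvability is decided at infinity.
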